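# Stochastic Gradient Descent Can Abandon Every Local Minimizer for Strict Saddle Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sampling noise of stochastic gradient descent (SGD) has been proposed as a replacement for injected noise in escaping the saddle points of neural networks. We prove that it can have the opposite effect, however small the stepsize is. For one-hidden-layer tanh networks of any even width $m\ge4$, we construct an open set of training sets with the following property. For every sufficiently small constant stepsize and every initial point, including a global minimizer, SGD almost surely visits approximate second-order stationary points only finitely many times. It spends nearly all of its time near strict saddles whose negative curvature is bounded away from zero independently of the stepsize. Gradient descent on the same data converges to a second-order stationary point from almost every initial point. The result follows from a general framework for models with exchangeable units. A second example shows that the SGD step of the CNC-SCSG method can permanently prevent an escape that SCSG makes without it.

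## 1 Introduction

We study SGD on a nonconvex finite sum,
$$
f(W)=\frac1n\sum_{z=1}^n f_z(W),\qquad W_{t+1}=W_t-\eta\nabla f_{z_t}(W_t),\tag{1}
$$
where the indices $z_t$ are independent and uniform. A small gradient does not distinguish a minimizer from a saddle, so the usual target is an $(\epsilon_g,\epsilon_h)$-second-order stationary point:
$$
\|\nabla f(W)\|\le\epsilon_g,\qquad \nabla^2f(W)\succeq-\epsilon_hI.\tag{2}
$$

Such points can be found in polynomial time by injecting isotropic noise (Ge et al., 2015; Jin et al., 2017). Daneshmand et al. (2018) showed that sampling noise is enough under the correlated negative curvature (CNC) condition. Liang et al. (2021) used this condition to analyze CNC-SCSG, which inserts occasional SGD steps into the stochastically controlled stochastic gradient (SCSG) method. Both papers are motivated by neural networks, where their support for CNC is experimental or heuristic. The underlying question is whether sampling noise steers a network away from strict saddles when nothing is assumed about that noise.

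CNC can fail where two neurons coincide, and SGD can be attracted to such points (Chen et al., 2023; Ziyin et al., 2023). These attraction criteria require the noise, multiplied by the stepsize, to outweigh the negative curvature. They leave room for a natural conjecture: for generic data, random initialization and a small enough stepsize, SGD spends almost all of its time near second-order stationary points. We disprove this conjecture.

**Our contributions.** Theorem 1 gives an open set of training sets on which SGD almost surely leaves all approximate second-order stationary points for good. The data and the tolerance are fixed first. The conclusion then holds for all small stepsizes and all initial points. Theorem 4 identifies the cause: over long times neurons exchange roles, so a group of nearly identical neurons responds to the average curvature of those roles. This average can be positive although one role is unstable. Theorem 3 gives a related trap for CNC-SCSG and for SGD with vanishing stepsizes.

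Theorem 1 concerns the long run. SGD may first stay near a local minimizer for a very long time, and we do not bound that time.

## 2 Related works

Three lines of work are closest to ours.

**Avoidance of saddle points.** Pemantle (1990) proved avoidance when the noise excites the unstable directions. Gradient descent (GD) avoids strict saddles from almost every initial point (Lee et al., 2019), although it may need exponential time (Du et al., 2017). Qiu et al. (2026) prove stochastic avoidance theorems without the usual excitation assumption. With injected randomness, finite sums admit fast algorithms and nearly matching lower bounds (Allen-Zhu and Li, 2018; Zhou, 2026).

**Long-run behavior of SGD.** Under nondegeneracy assumptions on the noise, the invariant distributions of SGD concentrate near minimizers as $\eta\to0$ (Fort and Pagès, 1999; Azizian et al., 2024). Corollary 2 shows that for a neural network all invariant distributions can concentrate on strict saddles instead. The closest earlier negative results are those of Ziyin et al. (2022, 2023) and Chen et al. (2023), in which the stepsize must be large relative to the curvature. Saddles obtained by duplicating neurons go back to Fukumizu and Amari (2000).

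**Random dynamical systems.** An invariant set can attract on average while containing unstable points (Alexander et al., 1992), and random switching can reverse stability (Benaïm and Lobry, 2016). We borrow these ideas, together with synchronization under common noise (Le Jan, 1987) and the classical Lyapunov–Perron argument. The new observation is that permutation symmetry forces the required switching proportions, for every small stepsize and without tuning of the data.

## 3 Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, $f^*=\inf f$, and $e_i$ for the coordinate vectors. Constants $c,C>0$ may change between lines and do not depend on $\eta$.

**Definition 1 (Strict saddle).** A stationary point $W$ is a strict saddle if $\lambda_{\min}(\nabla^2f(W))<0$. Otherwise it is a second-order stationary point. It is nondegenerate if its Hessian is invertible.

**Definition 2 (Excited saddle).** A strict saddle is excited if some sample gradient has a nonzero component along an eigenvector of the Hessian with negative eigenvalue. The CNC condition with a positive constant implies this.

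**Definition 3 (Reweighting).** A reweighting of $f$ is a convex combination $\sum_z\alpha_zf_z$ with rational coefficients. A point $P$ *leads to* a point $Q$ if every neighborhood of $Q$ can be reached from $P$ by following finitely many gradient flows of reweightings, each for a finite time. By continuity of flows, this relation is transitive.

We use the following known fact about GD. Suppose that $f$ is real-analytic, is coercive or periodic, and has an $L$-Lipschitz gradient. Then GD with $\eta<1/L$ converges to a stationary point (Absil et al., 2005). For Lebesgue-almost every initial point, the limit is not a strict saddle (Lee et al., 2019).

## 4 Trapping of SGD and CNC-SCSG

Consider a network with neurons $W=(w_1,\dots,w_m)\in(\mathbb R^d)^m$ and fixed output weights, trained with the square loss and weight decay:
$$
h_W(x)=\frac1m\sum_{k=1}^m\tanh\langle w_k,x\rangle,\qquad
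f_z(W)=\frac m2\big(h_W(x_z)-y_z\big)^2+\frac\lambda2\|W\|^2.\tag{3}
$$
The factor $m$ only normalizes $\eta$ and $\lambda$.

**Convergence analysis.** By Section 3, GD on (3) converges to a second-order stationary point from almost every initial point, for every training set. Our main result shows that SGD behaves differently.

**Theorem 1.** *Let $d\ge2$ and let $m\ge4$ be even. There are $n$, $\lambda>0$ and a nonempty open set of training sets $(x_z,y_z)_{z\le n}$, each of which admits constants $\epsilon,\eta_0,C>0$ with the following property. For every $\eta\in(0,\eta_0]$ and every $W_0$, SGD on (3) almost surely satisfies:*

*(a) only finitely many iterates are $(\epsilon,\epsilon)$-second-order stationary;*

*(b) $f(W_t)\ge f^*+\epsilon$ for all sufficiently large $t$;*

*(c) the times $t$ with $\|\nabla f(W_t)\|\le\eta^{1/4}$ and $\lambda_{\min}(\nabla^2f(W_t))<-\epsilon$ have lower density at least $1-C\sqrt\eta$.*

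*The same holds for mini-batches of any fixed size drawn with replacement, with constants depending on that size.*

**Corollary 2.** *For these training sets, every weak limit as $\eta\to0$ of invariant distributions of SGD is supported on stationary points with $\lambda_{\min}(\nabla^2f)\le-\epsilon$.*

We next consider CNC-SCSG (Liang et al., 2021, Algorithm 2), run without termination. Each epoch computes the full gradient at a snapshot $\tilde W$. It then takes a geometrically distributed number of steps of size $\eta$ with the estimator $\nabla f_I(W)-\nabla f_I(\tilde W)+\nabla f(\tilde W)$, where $I$ is a mini-batch. An SGD step of size $r$ precedes the epoch if $\|\nabla f(\tilde W)\|\le\epsilon_g$ and at least $\mathcal K_{thres}\ge1$ epochs have passed since the last such step.

On $\mathbb R\times\mathbb R^3$, take two components
$$
f_\pm(\theta,y)=\pm\theta+\sum_{j=1}^3\mu_j(\theta)(1-\cos y_j),\qquad
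\mu_j(\theta)=\tfrac14+\cos\big(\theta+\tfrac{2\pi j}3\big).\tag{4}
$$
Their derivatives of orders one to three are bounded. Every point of the line $y=0$ is a strict saddle with $\lambda_{\min}\le-1/4$.

**Theorem 3.** *On (4), run either CNC-SCSG with any $\epsilon_g>0$, any $\mathcal K_{thres}$ and $r,\eta\in(0,1/2]$, or SGD with stepsizes $\eta(t+1)^{-a}$, where $\eta\in(0,1/2]$ and $0\le a<1/2$. There is $\kappa>0$, depending on these parameters, such that the following holds whenever $\|y_0\|<\kappa$. With probability at least $0.99$, we have $y_t\to0$ and every iterate has $\lambda_{\min}(\nabla^2f)\le-1/5$.*

*Without the SGD step, SCSG with a sufficiently small stepsize converges to a second-order stationary point from almost every initial point.*

## 5 A general framework for exchangeable units

Theorem 1 uses little about the architecture beyond its symmetry. Let $m\ge4$ be even.

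**Assumption 1.** Each $f_z:(\mathbb R^d)^m\to\mathbb R$ is $C^3$ and invariant under permutations of the $m$ units, and $f^*>-\infty$. There is a compact, convex, permutation-invariant set $\mathcal B$ such that, for all small $\eta$, every SGD step maps $\mathcal B$ into itself and every SGD path enters $\mathcal B$.

In the remaining assumptions, all points are taken in $\mathcal B$. Let $W(a,b)$ have its first $m/2$ units equal to $a$ and the others equal to $b$. Define the subspaces
$$
\mathcal M=\{W(a,b):a,b\in\mathbb R^d\},\qquad \mathcal D=\{W(a,a):a\in\mathbb R^d\}.
$$
By symmetry, sample gradients are tangent to $\mathcal M$ and to $\mathcal D$, so SGD preserves both.

Put $\mathcal N_0=\mathcal M$. For $i=1,2$, let $\mathcal N_i$ consist of the vectors that are supported on the $i$-th half of the units and whose units sum to zero. These are the directions that split the $i$-th group. At a point of $\mathcal M$, each $\nabla^2f_z$ commutes with permutations within either half, and hence preserves the orthogonal decomposition $\mathcal N_0\oplus\mathcal N_1\oplus\mathcal N_2$. Let $\ell_i(W)$ be the least eigenvalue of $\nabla^2f(W)$ on $\mathcal N_i$. We call a local minimizer of $f|_{\mathcal M}$ a *well*.

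**Assumption 2.** All stationary points of $f|_{\mathcal M}$ are nondegenerate, and:

1. at those lying on $\mathcal D$, the Hessian is negative definite on $\mathcal M\cap\mathcal D^\perp$;
2. each of the others is a well or an excited saddle of $f|_{\mathcal M}$;
3. every well satisfies
$$\min(\ell_1,\ell_2)<0<\ell_1+\ell_2.\tag{5}$$

**Assumption 3.** Some reweighting has a nondegenerate local minimizer $W^\circ$ in the full space with $W^\circ\in\mathcal M$. Every second-order stationary point of $f$ leads to a permutation of $W^\circ$. Every well leads to $W^\circ$, and $W^\circ$ leads to every well.

**Convergence analysis.** By (5), each well is a strict saddle of $f$. Its negative directions are orthogonal to all sample gradients, so CNC fails there.

**Theorem 4.** *Under Assumptions 1–3, there are $\epsilon,\eta_0,C>0$ such that conclusions (a)–(c) of Theorem 1 hold almost surely for every $\eta\in(0,\eta_0]$ and every $W_0$.*

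**Proposition 5.** *For $d\ge2$ and even $m\ge4$, there are $n$ and $\lambda>0$ such that (3) satisfies Assumptions 1–3 on a nonempty open set of training sets.*

Theorem 1 follows from these two statements. For mini-batches, regard the average loss of each ordered batch as a component. The original components are among the new ones, so the assumptions still hold.

## 6 Proof sketches

Complete proofs are in the appendices. The proof of Theorem 4 distinguishes three regimes.

**Regime with two groups of identical units.** Inside $\mathcal M$, the subspace $\mathcal D$ repels and the other saddles are excited. SGD therefore spends almost all of its time near wells. We show that it has a unique ergodic distribution off $\mathcal D$. Uniqueness forces this distribution to be invariant under exchanging the two groups.

**Regime with two groups of nearly identical units.** The spread of group $i$ contracts at rate about $\eta\ell_i$, where a negative rate means growth. At every well one of the groups is spreading. By the exchange symmetry, however, the time averages of $\ell_1$ and $\ell_2$ both equal that of $(\ell_1+\ell_2)/2$, which is positive. Hence SGD converges to $\mathcal M$ with positive probability.

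**Regime near a second-order stationary point.** A suitable finite run of samples carries the iterate into the previous regime. Each visit therefore has a probability bounded below of being followed by permanent capture. A zero–one law shows that there are only finitely many visits.

For Proposition 5, we verify the assumptions for an explicit model objective and then approximate that model by a tanh network.

## 7 Conclusion

On a fixed neural network problem, sampling noise can make SGD abandon all local minimizers at every small constant stepsize. Neither random initialization nor a small perturbation of the data prevents this.

The construction uses fixed output weights, even width, sampling with replacement, and rare samples with large labels. Theorem 3 covers vanishing stepsizes, but it relies on a line of saddles and a start near that line. It remains open how often (5) holds on natural data, and how soon capture occurs at practical stepsizes.

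## References

- P.-A. Absil, R. Mahony, B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.*, 2005.
- J. Alexander, J. Yorke, Z. You, I. Kan. Riddled basins. *Int. J. Bifurcation and Chaos*, 1992.
- Z. Allen-Zhu, Y. Li. Neon2: Finding local minima via first-order oracles. *NeurIPS*, 2018.
- W. Azizian, F. Iutzeler, J. Malick, P. Mertikopoulos. What is the long-run distribution of stochastic gradient descent? A large deviations analysis. *ICML*, 2024.
- M. Benaïm, C. Lobry. Lotka–Volterra with randomly fluctuating environments. *Ann. Appl. Probab.*, 2016.
- F. Chen, D. Kunin, A. Yamamura, S. Ganguli. Stochastic collapse: How gradient noise attracts SGD dynamics towards simpler subnetworks. *NeurIPS*, 2023.
- H. Daneshmand, J. Kohler, A. Lucchi, T. Hofmann. Escaping saddles with stochastic gradients. *ICML*, 2018.
- S. Du, C. Jin, J. Lee, M. Jordan, B. Póczos, A. Singh. Gradient descent can take exponential time to escape saddle points. *NeurIPS*, 2017.
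- J.-C. Fort, G. Pagès. Asymptotic behavior of a Markovian stochastic algorithm with constant step. *SIAM J. Control Optim.*, 1999.
- K. Fukumizu, S. Amari. Local minima and plateaus in hierarchical structures of multilayer perceptrons. *Neural Networks*, 2000.
- R. Ge, F. Huang, C. Jin, Y. Yuan. Escaping from saddle points: Online stochastic gradient for tensor decomposition. *COLT*, 2015.
- C. Jin, R. Ge, P. Netrapalli, S. Kakade, M. Jordan. How to escape saddle points efficiently. *ICML*, 2017.
- Y. Le Jan. Équilibre statistique pour les produits de difféomorphismes aléatoires indépendants. *Ann. Inst. H. Poincaré*, 1987.
- J. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. Jordan, B. Recht. First-order methods almost always avoid strict saddle points. *Math. Program.*, 2019.
- G. Liang, Q. Tong, C. Zhu, J. Bi. Escaping saddle points with stochastically controlled stochastic gradient methods. arXiv:2103.04413, 2021.
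- R. Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. *Ann. Probab.*, 1990.
- J. Qiu, B. Ma, A. Milzarek, J. Zhang. Stochastic saddle avoidance beyond unit excitation and smoothness: A pathwise Lyapunov–Perron framework. arXiv:2608.03001, 2026.
- Q. Zhou. Near-optimal complexity of finding approximate local minima of nonconvex finite sums. arXiv:2611.05807, 2026.
- L. Ziyin, B. Li, J. Simon, M. Ueda. SGD can converge to local maxima. *ICLR*, 2022.
- L. Ziyin, B. Li, T. Galanti, M. Ueda. Type-II saddles and probabilistic stability of stochastic gradient descent. arXiv preprint, 2023.

## Appendix A. Detailed proofs for the general framework

We work inside $\mathcal B$, and neighborhoods are relative to $\mathcal B$. Let $L$ and $\rho$ be positive Lipschitz constants there for all $\nabla f_z$ and all $\nabla^2f_z$. We use two standard inequalities.

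- **Ville's inequality.** A nonnegative supermartingale satisfies $\Pr(\sup_tZ_t\ge x)\le EZ_0/x$.
- **The maximal ergodic inequality.** A nonnegative stationary sequence satisfies $\Pr(\sup_{t\ge1} t^{-1}\sum_{s<t}g_s>x)\le Eg_0/x$.

Smoothness gives $f(W_{t+1})\le f(W_t)-\eta\langle\nabla f(W_t),\nabla f_{z_t}(W_t)\rangle+C\eta^2$. Integrate this against an invariant distribution $\pi$, or sum it and apply the strong law for bounded martingale differences. This yields
$$
\int\|\nabla f\|^2d\pi\le C\eta,\qquad
\limsup_{t\to\infty}\frac1t\sum_{s<t}\|\nabla f(W_s)\|^2\le C\eta\quad\text{a.s.}\tag{6}
$$

### A.1 Finite runs of samples

A *word* is a finite sequence of indices. It acts by the corresponding SGD steps, and it is drawn with positive probability.

**Lemma 6.** *(i) Suppose $P$ leads to $Q$, and let $\mathcal O$ be a neighborhood of $Q$. Then $P$ has a neighborhood, independent of $\eta$, that for every small $\eta$ is mapped into $\mathcal O$ by a single word.*

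*(ii) There is a closed ball $\mathcal O^\circ$ about $W^\circ$, independent of $\eta$, that for every small $\eta$ is mapped into itself by a word acting as a strict contraction. Its fixed point $W_\eta$ lies in $\mathcal M$ and tends to $W^\circ$ as $\eta\to0$.*

**Proof.** Let $g=\sum_z\alpha_zf_z$, and let $k$ be a common denominator of the $\alpha_z$. A word containing each $z$ exactly $k\alpha_z$ times acts as
$$W\mapsto W-k\eta\nabla g(W)+O(\eta^2),$$
with the remainder bounded in $C^1(\mathcal B)$. Its iterates form a consistent Euler scheme for the gradient flow of $g$, so they converge to that flow uniformly on bounded time intervals. This and continuity of flows prove (i).

For (ii), take the reweighting of Assumption 3 and a ball on which $\nabla^2g\succeq cI$. On this ball the word has Lipschitz constant at most $1-ck\eta/2$, and it moves the center by $O(\eta^2)$. It therefore maps the ball into itself, and its fixed point is within $O(\eta)$ of $W^\circ$. The fixed point is the limit of the iterates of $W^\circ\in\mathcal M$, so it lies in $\mathcal M$. ∎

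### A.2 Lemmas for two groups of identical units

Call an invariant distribution *proper* if it is supported on $\mathcal M$ and gives no mass to $\mathcal D$.

**Lemma 7.** *For small $\eta$, an ergodic proper distribution exists. For every neighborhood of the set of wells, its mass under proper distributions tends to one as $\eta\to0$, uniformly over these distributions.*

**Proof.** *Repulsion from $\mathcal D$.* Let $\Pi$ be the orthogonal projection onto $\mathcal M\cap\mathcal D^\perp$. Since $\Pi\nabla f_z$ vanishes on $\mathcal D$, for $W\in\mathcal M$ we have
$$
\Pi\nabla f_z(W)=A_z(W)\Pi W,\qquad A_z(W)=\int_0^1\Pi\nabla^2f_z(W-s\Pi W)\Pi\,ds.
$$
Let $A$ be the average of the $A_z$. Put $\Phi(W)=e^{Kf(W)}/\|\Pi W\|$ and $v=\Pi W/\|\Pi W\|$. For one SGD step $W\mapsto W'$ from $\mathcal M\setminus\mathcal D$, Taylor expansion gives, uniformly in $W$,
$$
E\Phi(W')=\Phi(W)\Big(1+\eta\big(v^TA(W)v-K\|\nabla f(W)\|^2\big)+O(\eta^2)\Big).
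$$
By Assumption 2(1) and compactness, we can fix $K$ so that the coefficient of $\eta$ is at most $-2c$ in a neighborhood of $\mathcal D$. Outside that neighborhood $\Phi$ is bounded. Hence
$$E\Phi(W')\le(1-c\eta)\Phi(W)+C\eta.\tag{7}$$

Start SGD in $\mathcal M\setminus\mathcal D$ and take a weak limit of the time-averaged laws. The limit is invariant. Since $\Phi$, set to $\infty$ on $\mathcal D$, is lower semicontinuous, (7) shows that the limit is proper. Almost all of its ergodic components are then proper.

For any proper $\pi$ and any $R>0$, invariance, (7) and Jensen's inequality give
$$\int\min(\Phi,R)\,d\pi\le\int\min\big((1-c\eta)^t\Phi+C/c,\;R\big)\,d\pi.$$
Letting $t\to\infty$ and then $R\to\infty$ yields $\int\Phi\,d\pi\le C/c$. With (6), this shows that every weak limit of proper distributions as $\eta\to0$ is supported on the finitely many stationary points in $\mathcal M\setminus\mathcal D$.

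*Excited saddles.* Let $S$ be an excited saddle of $f|_{\mathcal M}$. Choose a unit eigenvector $v\in\mathcal M$ with eigenvalue $-\vartheta<0$ and $E_z\langle\nabla f_z(S),v\rangle^2>0$. By continuity and nondegeneracy, there is $r>0$ such that, for $W\in\mathcal M$ within distance $4r$ of $S$,
$$E_z\langle\nabla f_z(W),v\rangle^2\ge c,\qquad \|\nabla f(W)\|\ge c\|W-S\|.$$
Put $u=\langle W-S,v\rangle$ and $\psi(u)=\sqrt{\eta+u^2}$. In this region the increment $\Delta u$ of one step satisfies
$$
E\Delta u=\eta\vartheta u+O(\eta\|\nabla f\|^2),\qquad E(\Delta u)^2\ge c\eta^2,\qquad|\Delta u|\le C\eta.
$$
The function $\psi$ is convex and 1-Lipschitz, with $u\psi'(u)\ge0$. If $|u|\ge\sqrt\eta$, then $u\psi'(u)\ge\sqrt{\eta/2}$. If $|u|\le\sqrt\eta$, then $\psi''\ge1/(12\sqrt\eta)$ between $u$ and $u+\Delta u$. In both cases
$$E\Delta\psi\ge c\eta^{3/2}-C\eta\|\nabla f\|^2.$$

Let $\chi$ be a smooth cutoff that equals one within distance $2r$ of $S$ and vanishes beyond distance $3r$. Within distance $r$, the increment of $\chi\psi$ equals that of $\psi$. At distances between $r$ and $4r$, its absolute value is at most $C\eta\le C'\eta\|\nabla f\|^2$. Beyond $4r$ it is zero. The mean increment under $\pi$ vanishes, so (6) gives $\pi(\|W-S\|<r)\le C\sqrt\eta$.

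Every weak limit is therefore supported on the wells. Compactness of the set of distributions on $\mathcal B$ gives the uniform statement. ∎

Fix $\gamma>0$ such that $\ell_0\ge4\gamma$ and $(\ell_1+\ell_2)/2\ge4\gamma$ at every well.

**Lemma 8.** *For small $\eta$, there is exactly one ergodic proper distribution $\pi$, and $\int\ell_i\,d\pi\ge3\gamma$ for $i=0,1,2$. With positive probability, the empirical distributions of SGD started at $W_\eta$ converge to $\pi$.*

**Proof.** Let $N$ be the number of wells, $r=\gamma/\rho$ and $r'=r/\sqrt{32N}$. Let $\pi$ be ergodic and proper. By Lemma 7, for small $\eta$ some well $Q$ has $\pi(B(Q,r'))\ge1/(2N)$, and
$$\int(3\gamma-\ell_0)_+\,d\pi\le\frac{\gamma}{8N}.$$

Let $X_t$ be SGD with $X_0\sim\pi$. By the maximal ergodic inequality, outside an event of probability $1/(8N)$,
$$\sum_{s<t}\big(\ell_0(X_s)-\gamma\big)\ge\gamma t\quad\text{for all }t.\tag{8}$$
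Run $Y_t$ with the same samples from any fixed $Y_0\in\mathcal M\cap B(Q,r')$, and put $\Delta_t=Y_t-X_t$. If $\|\Delta_t\|<r$ and $L^2\eta\le\gamma$, then, conditionally on the past,
$$
E_t\|\Delta_{t+1}\|^2\le\big(1-2\eta\ell_0(X_t)+\eta\rho r+L^2\eta^2\big)\|\Delta_t\|^2
\le e^{-2\eta(\ell_0(X_t)-\gamma)}\|\Delta_t\|^2.
$$
Thus $\|\Delta_t\|^2\exp\big(2\eta\sum_{s<t}(\ell_0(X_s)-\gamma)\big)$, stopped when $\|\Delta_t\|\ge r$, is a supermartingale. Given $X_0\in B(Q,r')$, it reaches $r^2$ with probability at most $4r'^2/r^2=1/(8N)$.

If it does not reach $r^2$ and (8) holds, then it is never stopped and $\Delta_t\to0$. By Birkhoff's theorem, the empirical distributions of $Y_t$ therefore converge to $\pi$ with probability at least $1/(4N)$.

By Assumption 3 and Lemma 6(i), the wells and $W^\circ$ have a neighborhood $\mathcal O$ in $\mathcal M$, independent of $\eta$, each point of which is sent into $B(Q,r')$ by some word. There are finitely many wells, so one $\mathcal O$ works for every choice of $Q$. From every point of $\mathcal O$, the empirical distributions thus converge to $\pi$ with positive probability. This applies to $W_\eta$ for small $\eta$.

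Any ergodic proper $\pi'$ has $\pi'(\mathcal O)>0$ by Lemma 7. From $\pi'$-almost every initial point, the empirical distributions converge to $\pi'$ almost surely. Hence $\pi'=\pi$.

Exchanging the two halves commutes with SGD and interchanges $\ell_1$ and $\ell_2$. By uniqueness it preserves $\pi$, so
$$\int\ell_1\,d\pi=\int\ell_2\,d\pi=\int\frac{\ell_1+\ell_2}2\,d\pi.$$
Lemma 7 and the choice of $\gamma$ now give the three bounds. ∎

### A.3 A lemma for two groups of nearly identical units

**Lemma 9.** *For each small $\eta$ there are $r_\eta,p_\eta>0$ such that SGD started within distance $r_\eta$ of $W_\eta$ satisfies $\operatorname{dist}(W_t,\mathcal M)\to0$ with probability at least $p_\eta$.*

**Proof.** Let $X_t\in\mathcal M$ be SGD started at $W_\eta$. Put $J_t=I-\eta\nabla^2f_{z_t}(X_t)$ and $J_{s,t}=J_{t-1}\cdots J_s$. These matrices preserve each $\mathcal N_i$. For $v\in\mathcal N_i$,
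$$E_t\|J_tv\|^2\le\big(1-2\eta\ell_i(X_t)+L^2\eta^2\big)\|v\|^2.$$
So for each $s$ and each unit vector $v\in\mathcal N_i$, the process
$$\|J_{s,t}v\|^2\exp\Big(2\eta\sum_{s\le j<t}(\ell_i(X_j)-\gamma)\Big),\qquad t\ge s,$$
is a supermartingale starting at one. It exceeds $(1+s)^2$ with probability at most $(1+s)^{-2}$.

Apply the Borel–Cantelli lemma to an orthonormal basis of each $\mathcal N_i$. Almost surely there is a finite random $K_1$ such that, for all $i$ and all $t\ge s$,
$$\big\|J_{s,t}|_{\mathcal N_i}\big\|\le K_1(1+s)\exp\Big(-\eta\sum_{s\le j<t}(\ell_i(X_j)-\gamma)\Big).$$

On the event of Lemma 8, the time average of each $\ell_i$ has a limit that is at least $3\gamma$. The sum in the exponent is then at least $2\gamma(t-s)-\gamma t/4-K_2$, with $K_2$ finite and random. Writing $\beta=\eta\gamma$, we obtain a finite random $K$ with
$$\|J_{s,t}\|\le Ke^{-\beta(t-s)+\beta s/2}\qquad(t\ge s\ge0).\tag{9}$$
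Fix a deterministic $K\ge1$ for which (9) has positive probability $p_\eta$.

Run $W_t$ with the same samples, and put $\Delta_t=W_t-X_t$. We have $\|\Delta_{t+1}-J_t\Delta_t\|\le\eta\rho\|\Delta_t\|^2$. Suppose that (9) holds and that $\|\Delta_s\|\le2K\|\Delta_0\|e^{-\beta s}$ for $s<t$. Variation of constants gives
$$
\|\Delta_t\|\le K\|\Delta_0\|e^{-\beta t}\Big(1+4K^2\eta\rho\,e^{3\beta/2}\|\Delta_0\|\sum_{s\ge0}e^{-\beta s/2}\Big).
$$
The bracket is at most two when $\|\Delta_0\|$ is below some $r_\eta>0$. The bound then holds for all $t$ by induction, so $\Delta_t\to0$. ∎

### A.4 Proofs of Theorem 4 and Corollary 2

Let $\mathcal Z$ be the compact set of second-order stationary points in $\mathcal B$. Let $\mathcal M^*$ be the union of the permuted copies of $\mathcal M$. By Assumption 2, every stationary point in $\mathcal M^*$ is a strict saddle, so $\mathcal Z\cap\mathcal M^*=\emptyset$.

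By Assumption 3 and Lemma 6(i), we can cover $\mathcal Z$ by finitely many open sets, independent of $\eta$, each of which is sent by a word into a permuted copy of $\mathcal O^\circ$. We choose them so that their union $\mathcal U$ has positive distance from $\mathcal M^*$.

Fix a small $\eta$. A fixed number of repetitions of the word in Lemma 6(ii) sends all of $\mathcal O^\circ$ within distance $r_\eta$ of $W_\eta$. By Lemma 9 and symmetry, the event
$$\mathcal E=\{\operatorname{dist}(W_t,\mathcal M^*)\to0\}$$
has probability at least some $p'_\eta>0$ from every point of $\mathcal U$.

Lévy's zero–one law says that $\Pr(\mathcal E\mid W_0,\dots,W_t)\to\mathbf 1_{\mathcal E}$ almost surely. On paths that visit $\mathcal U$ infinitely often, this limit is at least $p'_\eta$, so $\mathcal E$ occurs. But $\mathcal E$ excludes infinitely many visits to $\mathcal U$. Hence $\mathcal U$ is almost surely visited only finitely often.

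The compact set $\mathcal B\setminus\mathcal U$ does not depend on $\eta$. It contains no second-order stationary point and hence no global minimizer. For some $\epsilon>0$ it therefore contains no $(\epsilon,\epsilon)$-second-order stationary point, and $f\ge f^*+\epsilon$ on it. This proves (a) and (b).

By (6), the times with $\|\nabla f(W_t)\|>\eta^{1/4}$ have upper density at most $C\sqrt\eta$. Together with (a), this proves (c) once $\eta^{1/4}\le\epsilon$. ∎

For Corollary 2, every invariant distribution is supported on $\mathcal B$, and by Poincaré recurrence it gives no mass to $\mathcal U$. Since $\mathcal U$ is open, the same is true of weak limits. By (6), these limits are supported on stationary points. Every stationary point outside $\mathcal U$ has $\lambda_{\min}<-\epsilon$. ∎

## Appendix B. Proof of Proposition 5

Let $B_0=\max_z(1+|y_z|)\|x_z\|$. For $\eta\le1/\lambda$, an SGD step on (3) satisfies
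$$\|w_k'\|\le(1-\eta\lambda)\|w_k\|+\eta B_0.$$
So Assumption 1 holds with $\mathcal B=\{W:\max_k\|w_k\|\le1+B_0/\lambda\}$. This set also contains all stationary points of all reweightings. It remains to arrange Assumptions 2 and 3.

### B.1 A model objective

Put $\kappa=1/(2m)$. Choose a smooth odd function $p$, with zeros exactly at $0$ and $\pm1$, such that

- $p'<0$ on $(-1+\kappa,1-\kappa)$ and $p'(1)=1$;
- $p\ge-1$ on $[0,\infty)$ and $p\ge2$ on $[1+\kappa,\infty)$;
- $p(s)=s$ for $s\ge3$.

Choose a smooth even function $q$, supported within distance $\kappa$ of $\pm1$, with $|q|<1/2$, $q(1)=0$ and $q'(1)=-3/2$. Superscripts denote coordinates. Define $V:\mathbb R^d\to\mathbb R$, up to a constant, and $F$ by
$$
\nabla V(u)=\big(p(u^1)+q(u^1),\,p(u^2),\dots,p(u^d)\big),\qquad
F(U)=\sum_{k=1}^mV(u_k)+\frac{\Lambda m}2\|\bar u\|^2.
$$
Here $\bar u$ is the mean of the $u_k$, and $\Lambda>3m$ is a large integer.

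For $a\in\mathcal A=\{0,\pm1\}^d\setminus\{0\}$, define $F_a(U)=\sum_kV_a(u_k)$, where
$$
\nabla V_a(u)=u+\big(p(s)-s\big)a,\qquad s=\langle a,u\rangle/\|a\|^2.
$$
Under the gradient flow of $V_a$, we have $\dot s=-p(s)$, and the component of $u$ orthogonal to $a$ decays. Thus $W(a,-a)$ is a nondegenerate local minimizer of $F_a$. Its basin contains every $U$ with $\langle a,u_k\rangle>0$ on the first half of the units and $\langle a,u_k\rangle<0$ on the second half.

**Lemma 10.** *For large $\Lambda$, the stationary points of $F|_{\mathcal M}$ are the points $W(a,-a)$ with $a\in\{0,\pm1\}^d$, and all are nondegenerate. Moreover:*

1. *At $a=0$, the Hessian is negative definite on $\mathcal M\cap\mathcal D^\perp$.*
2. *The wells are the points with $a\in\{\pm1\}^d$, and there $\{\ell_1,\ell_2\}=\{-1/2,1\}$.*
3. *At each remaining point, some $\nabla F_{a'}$ has a nonzero projection on the negative eigenspace of the Hessian of $F|_{\mathcal M}$.*
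4. *Every second-order stationary point of $F$ has $m/2$ units with $u_k^1>0$ and $m/2$ units with $u_k^1<0$.*

**Proof.** We have
$$F(W(a,b))=\frac m2\Big[V(a)+V(b)+\frac\Lambda4\|a+b\|^2\Big],$$
which separates over coordinates. Write $g=p+q$ for the first coordinate and $g=p$ for the others. Stationarity in one coordinate reads
$$g(s)=g(s')=-\Lambda(s+s')/2.$$
If $s\ge1+\kappa$, then $g(s)>0$, so $s'<-s$ and $g(s')<0$, a contradiction. The other cases are symmetric, so $|s|,|s'|\le1+\kappa$.

Write the equations as $s+s'+2g(s)/\Lambda=0$ and $g(s)-g(s')=0$. At $1/\Lambda=0$ they reduce to $s'=-s$ and $p(s)=0$. At these three solutions the Jacobian determinant is $-2p'(s)\ne0$. By compactness and the implicit function theorem, there are exactly three solutions for large $\Lambda$. Since $g(0)=g(\pm1)=0$, they are $(0,0)$ and $\pm(1,-1)$.

The Hessian of the bracket in this coordinate is $\operatorname{diag}(g'(s),g'(-s))+\frac\Lambda2\mathbf 1\mathbf 1^T$. At $s=0$ it has eigenvalue $p'(0)<0$ on $(1,-1)$ and eigenvalue $p'(0)+\Lambda>0$ on $(1,1)$. At $s=\pm1$ it has positive trace and determinant $g'(1)g'(-1)+\Lambda>0$. This proves nondegeneracy, item 1 and the description of the wells.

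On $\mathcal N_1$ and $\mathcal N_2$, the Hessian acts by $\nabla^2V(a)$ and $\nabla^2V(-a)$. At a well these are $\operatorname{diag}(-\frac12,1,\dots,1)$ and $\operatorname{diag}(\frac52,1,\dots,1)$ in some order. This proves item 2.

For item 3, let $a\ne0$ have $a^i=0$, and take $a'=a+e_i$. The vector $W(e_i,-e_i)$ is an eigenvector with eigenvalue $p'(0)<0$. Its inner product with $\nabla F_{a'}(W(a,-a))$ is $m(p(s)-s)$, where $s=\|a\|^2/\|a'\|^2\in(0,1)$. This number is negative.

For item 4, put $s_k=u_k^1$ and $g=p+q$. All the $g(s_k)$ equal $-\Lambda\bar s$. At most one $s_k$ lies in $(-1+\kappa,1-\kappa)$, because moving two such coordinates in opposite directions has negative curvature.

Suppose that at least $m/2+1$ of the $s_k$ are nonnegative. Since $g>-3/2$ on $[0,\infty)$, we have $-\Lambda\bar s>-3/2$. Since $g<-3/2$ on $(-\infty,-1-\kappa]$, every $s_k$ exceeds $-1-\kappa$. Therefore
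$$m\bar s\ge\frac m2(1-\kappa)-\Big(\frac m2-1\Big)(1+\kappa)\ge\frac12.$$
This gives $-\Lambda\bar s<-3/2$, a contradiction. The case of $m/2+1$ nonpositive coordinates is excluded in the same way. ∎

### B.2 Stability of the assumptions

**Lemma 11.** *Consider a sequence of problems (3), each with a translation $u_k=w_k-w^*$. Suppose that, in the translated coordinates:*

- *$\nabla f/\lambda\to\nabla F$ in $C^1$ on compact sets;*
- *for each $a\in\mathcal A$, some reweightings $f^a$ satisfy $\nabla f^a/\lambda\to\nabla F_a$ in the same sense;*
- *the stationary points of $f$ remain in a bounded set.*

*Then all sufficiently late problems in the sequence satisfy Assumptions 2 and 3.*

**Proof.** By nondegeneracy and boundedness, $f|_{\mathcal M}$ eventually has exactly one stationary point near each $W(a,-a)$, and no others. The one near the origin is fixed by the exchange of halves, so it lies on $\mathcal D$. The strict inequalities of Assumption 2 persist by Lemma 10(1)–(2). The nonzero projections in Lemma 10(3) persist for $\nabla f^{a'}$, and hence for at least one sample gradient. This gives Assumption 2.

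Similarly, $f^a$ has a unique stationary point $W_a$ near $W(a,-a)$, and it is a nondegenerate minimizer. By uniqueness it is fixed by permutations within each half, so $W_a\in\mathcal M$.

A compact subset of the basin of a nondegenerate minimizer stays in the basin under a small $C^1$ perturbation of the gradient on compact sets. Indeed, the flow carries it in bounded time into a small ball where the objective is strongly convex. This has three consequences.

First, $W_a$ leads to $W_{a'}$ whenever $\langle a,a'\rangle>0$. This relation connects $\mathcal A$ when $d\ge2$. Every $a$ is related to a signed coordinate vector, and two signed vectors on different axes are both related to their sum.

Second, for $a\in\{\pm1\}^d$, the point $W_a$ and the nearby well lead to each other, by the flows of $f|_{\mathcal M}$ and $f^a$.

Third, the second-order stationary points of $f$ accumulate only at those of $F$. By Lemma 10(4), each of them eventually leads to a permutation of $W_{e_1}$.

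So Assumption 3 holds with $W^\circ=W_{e_1}$. ∎

### B.3 Realization by a tanh network

**Lemma 12.** *For $\varphi\in C_c^\infty(0,\infty)$ and $\delta>0$, there is a finite sum $T(t)=\sum_jc_j\tanh(b_jt)$ such that*
$$|T'(t)-\varphi(t)|+t\,|T''(t)-\varphi'(t)|\le\delta\qquad\text{for all }t>0.$$

**Proof.** This is Wiener's argument on translates. Put $\psi(x)=\operatorname{sech}^2(e^x)-\operatorname{sech}^2(2e^x)$. It is a nonzero Schwartz function with exponential decay, so its Fourier transform is real-analytic and has isolated zeros.

Let $C_0^1(\mathbb R)$ be the space of functions that vanish at infinity together with their first derivative. A continuous functional on this space has the form $g\mapsto\int g\,d\nu_0+\int g'\,d\nu_1$, with finite signed measures $\nu_0,\nu_1$. It is thus a tempered distribution with a continuous Fourier transform. If it annihilates all translates of $\psi$, that transform vanishes off a discrete set, so the functional is zero.

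By the Hahn–Banach theorem, the translates of $\psi$ span a dense subspace of $C_0^1(\mathbb R)$. Approximate $\varphi(e^x)$, substitute $t=e^x$, and integrate in $t$. ∎

The fields $\nabla V(u)-u$ and $\nabla V_a(u)-u$ are finite sums of fields $g(\langle a,u\rangle)a$, with $g\in C_c^\infty(\mathbb R)$ and $a\in\mathcal A$. For large $R$, put
$$w^*=R(1,3,\dots,3^{d-1}).$$
Then $|\langle a,w^*\rangle|\ge R$ for all $a\in\mathcal A$. Replacing $(a,g(t))$ by $(-a,-g(-t))$ if necessary, we may assume $\langle a,w^*\rangle\ge R$.

Apply Lemma 12 to each $\varphi(t)=g(t-\langle a,w^*\rangle)$ with accuracy $1/R$. We obtain functions $T$ and $T_a$ on $\mathbb R^d$, each a finite sum of terms $c\tanh\langle x,w\rangle$, such that as $R\to\infty$,
$$
\nabla T(w^*+u)\to\nabla V(u)-u,\qquad \nabla T_a(w^*+u)\to\nabla V_a(u)-u
$$
in $C^1$ on compact sets. Since $\tanh'$ is even, we also have $\|\nabla T\|\le B$ on all of $\mathbb R^d$, with $B$ independent of $R$.

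Given $R$, choose a small rational $\omega>0$ and then a smaller rational $\delta>0$. Put $\lambda=\omega^2/(2d\Lambda)$. Add the term $-\omega^{-1}\tanh\langle\omega w^*,w\rangle$ to each $T_a$. Form the following training set, realizing the rational frequencies by repetition.

| Input | Label | Frequency |
|---|---|---|
| $\omega e_i$, for $i=1,\dots,d$ | $\omega(1+1/\Lambda)w^{*i}$ | $1/(2d)$ |
| $x$, for each term $c\tanh\langle x,w\rangle$ of $T$ | $-c/\delta$ | $\lambda\delta$ |
| $x$, for each term $c\tanh\langle x,w\rangle$ of each $T_a$ | $-c/\delta$ | $\lambda\delta^2$ |
| $0$ | $0$ | the remainder |

Expanding the squares gives, up to an additive constant,
$$
\frac f\lambda=\sum_k\Big(\frac{\|w_k\|^2}2+T(w_k)\Big)
+\frac{\Lambda m}2\sum_i\Big(\frac{h_W(\omega e_i)}\omega-\big(1+\tfrac1\Lambda\big)w^{*i}\Big)^2+O(\delta).\tag{10}
$$
For fixed $R$ and $\omega$, the remainder and its first two derivatives are $O(\delta)$ on the whole space. We now check the three conditions of Lemma 11.

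*Convergence of $f$.* As $\omega\to0$, the function $h_W(\omega e_i)/\omega$ converges to $\bar w^i$ in $C^2$ on compact sets. Also,
$$
\sum_k\frac{\|w_k\|^2}2+\frac{\Lambda m}2\Big\|\bar w-\big(1+\tfrac1\Lambda\big)w^*\Big\|^2
=\sum_k\frac{\|u_k\|^2}2+\frac{\Lambda m}2\|\bar u\|^2+\text{const}.
$$
Hence $\nabla f/\lambda\to\nabla F$ as $R\to\infty$, provided that $\omega$ and $\delta$ decrease fast enough.

*Reweightings.* Give weight $\lambda\delta$ to each sample coming from $T_a$, and give the remaining weight to the sample $(0,0)$. Up to a constant,
$$\frac{f^a}{\lambda}=\sum_k\Big(\frac{\|w_k\|^2}{2}+T_a(w_k)\Big)+O(\delta).$$
The added term of $T_a$ converges to $-\langle w^*,w\rangle$ in $C^2$ on compact sets as $\omega\to0$. Hence $\nabla f^a/\lambda\to\nabla F_a$.

*Boundedness of stationary points.* By (10), a stationary point satisfies
$$
w_k^i+\beta_i\operatorname{sech}^2(\omega w_k^i)=\zeta_k^i,\qquad
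\beta_i=\Lambda\Big(\frac{h_W(\omega e_i)}\omega-\big(1+\tfrac1\Lambda\big)w^{*i}\Big),
$$
with $|\zeta_k^i|\le B+1$. If $\beta_i\ge0$, then all $w_k^i\le B+1$, so $\beta_i\le\Lambda(B+1)$. If $\beta_i\le0$, then all $w_k^i\ge-B-1$, so $\beta_i\ge-\Lambda(B+1)-(\Lambda+1)w^{*i}$.

The stationary points therefore lie in a bounded set that does not depend on $\omega$ or $\delta$. For small $\omega$, the equations on this set give $|u_k^i+\Lambda\bar u^i|\le B+2$. Averaging over $k$ gives $\Lambda|\bar u^i|\le B+2$, and hence $|u_k^i|\le2B+4$. This bound does not depend on $R$.

All three conditions remain true if each training set in the sequence is replaced by a sufficiently close one of the same size. For the third condition, note that nearby training sets have their stationary points in a common compact set, and hence near the original ones. If infinitely many members of the sequence had arbitrarily close neighbors violating Assumption 2 or 3, these neighbors would contradict Lemma 11. So a late member has a whole neighborhood on which Assumptions 1–3 hold. ∎

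## Appendix C. Proof of Theorem 3

In (4), the differences $\nabla f_\pm-\nabla f$ are constant, so the SCSG estimator equals $\nabla f$. Without the SGD step, the method is GD on a periodic analytic function. The last claim of the theorem follows from Section 3.

For the first claim, we define a reference run. In the case of CNC-SCSG, let its SGD step fire every $\mathcal K_{thres}$ epochs. Let $h_t\le1/2$ be the successive stepsizes, and put $\tau_t=\sum_{s<t}h_s$. Let $\hat\theta_t$ start at $\theta_0$, move by $\mp h_t$ at each SGD step according to the sample, and otherwise stay fixed. With $Z_t=\exp(\mathrm i\hat\theta_t)$, we claim that
$$\sum_{s<t}h_sZ_s=o(\tau_t)\quad\text{almost surely}.\tag{11}$$

For SGD, we have $E_tZ_{t+1}=Z_t\cos h_t$. Put $c_t=h_t/(1-\cos h_t)$, which is nondecreasing and $O(t^a)$. Then
$$h_tZ_t=c_t(Z_t-Z_{t+1})+c_t(Z_{t+1}-E_tZ_{t+1}).$$
The first terms sum to $O(t^a)$ by summation by parts. The second terms are martingale differences of modulus $c_t\sin h_t\le2$. By Azuma's inequality and Borel–Cantelli, they sum to $O(\sqrt{t\log t})$ almost surely. Since $\tau_t$ has order $t^{1-a}$ and $a<1/2$, (11) follows.

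For CNC-SCSG, divide the run into blocks, each ending with an SGD step. In block $j$, the variable $Z$ has a constant value $Z_{(j)}$. The total stepsizes $H_j$ of the blocks are independent and identically distributed, have finite variance, and are independent of the walk. The case $a=0$ above gives $\sum_{j<k}Z_{(j)}=o(k)$. The martingale strong law gives $\sum_{j<k}(H_j-EH_j)Z_{(j)}=o(k)$. Also $H_k=o(k)$ and $\sum_{j<k}H_j\sim kEH_0$. This proves (11) in the second case.

The modulus of the sum in (11) does not depend on $\theta_0$. So there is a number $A$, independent of $\theta_0$, such that with probability at least $0.99$,
$$\sum_{s<t}h_s\mu_j(\hat\theta_s)\ge\frac{\tau_t}5-A\qquad\text{for all }t\text{ and }j.\tag{12}$$

Couple the actual run with the reference run, and assume (12). Suppose that before time $t$ both have followed the same schedule, with $|\theta_s-\hat\theta_s|\le0.01$ and $\|y_s\|\le0.1$. A step multiplies $y_j$ by the positive number
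$$1-h_s\mu_j(\theta_s)\frac{\sin y_j}{y_j}\le\exp\Big(-h_s\big(\mu_j(\hat\theta_s)-\tfrac1{10}\big)\Big).$$
Since $|\partial_\theta f|\le\|y\|^2/2$, it follows that
$$
\|y_t\|\le\|y_0\|e^{A-\tau_t/10},\qquad
|\theta_t-\hat\theta_t|\le\frac12\sum_{s<t}h_s\|y_s\|^2\le C\|y_0\|^2e^{2A}.
$$
For sufficiently small $\|y_0\|$, these bounds restore both hypotheses at time $t$. They also give $\|\nabla f\|\le2\|y_t\|\le\epsilon_g$, so the SGD step of CNC-SCSG fires on schedule.

By induction the bounds hold for all $t$, and $y_t\to0$. Finally, $\min_j\mu_j(\theta)\le-1/4$ for every $\theta$. Every iterate therefore has a diagonal Hessian entry $\mu_j(\theta)\cos y_j\le-1/5$. ∎
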